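\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\FRV}{\mathbf{FRV}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\VX}{\mathcal{X}}
\newcommand{\VY}{\mathcal{Y}}
\newcommand{\VZ}{\mathcal{Z}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\begin{center}{\Large A characterization of mutual information\\ on a single atomless probability space}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
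\end{center}

\begin{abstract}
We determine all maps on pairs of finite random variables on one atomless probability space which are weakly functorial over Markov triangles, vanish when either argument is constant, and are bounded below. They are the weighted mutual informations with a non-negative weight of class $L\log L$, and the infimum of such a map is minus the entropy of its weight. The non-negative ones are therefore the multiples of mutual information, although we do not assume continuity, strong additivity, symmetry, or that the map depends only on joint distributions. This last conclusion persists in the presence of atoms if the diffuse part has mass $\delta>0$ with $\delta\geq 2\sqrt{\alpha_1\alpha_2}$, where $\alpha_1,\alpha_2$ are the masses of the two heaviest atoms, and the constant $2$ is optimal. We also find all subsets of Fullwood's six axioms which characterize mutual information among non-negative maps.
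\end{abstract}

\tableofcontents

\section{Introduction}

Since the theorems of Shannon \cite{Shannon} and Faddeev \cite{Faddeev}, much effort has gone into finding out how little must be assumed of an information measure in order to recover its formula (see \cite{AD}\cite{Csiszar} for surveys). Acz\'el, Forte and Ng \cite{AFN} showed that an inequality, subadditivity, can take over the role of continuity. Functorial axioms were given by Baez, Fritz and Leinster \cite{BFL} and extended to noisy channels by Fullwood and Parzygnat \cite{FP}, and conditional entropies were recently classified by Rubboli, Haapasalo and Tomamichel \cite{RHT}. Mutual information has been characterized as a segregation index \cite{FV}, as the benefit of side information \cite{JCVW}, and, in the style of Faddeev, by Fullwood \cite[Theorem~6.9]{Fullwood}. Fullwood's theorem says that a non-negative map on pairs of finite random variables is a multiple of mutual information if it satisfies six axioms: continuity, strong additivity, symmetry, invariance under pullbacks, weak functoriality and vacuity.

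In all of these results the information measure depends only on probability distributions, either by definition or through an invariance axiom. Fullwood's strong additivity and pullback axioms also compare random variables on different sample spaces. Our aim is to characterize mutual information within one sample space, and to obtain its dependence on the joint distribution alone as a conclusion.

The main result is Theorem~\ref{MAIN}. It classifies the real-valued maps $F$ on pairs of finite random variables on a fixed atomless probability space $(\Omega,\Sigma,\mu)$ which satisfy three axioms:
\begin{enumerate}
\item\label{A1}
\underline{\textbf{Weak Functoriality}}: If $(X,Y,Z)$ is a Markov triangle, then
\[
F(X,Z)=F(X,Y)+F(Y,Z)-F(Y,Y).
\]
\item\label{A2}
\underline{\textbf{Two-Sided Vacuity}}: $F(X,C)=F(C,X)=0$ whenever $C$ is constant.
\item\label{A3}
\underline{\textbf{Lower Boundedness}}: $\inf F>-\infty$.
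\end{enumerate}
Writing $p$, $q$ and $\vartheta$ for the distributions of $X$, $Y$ and $(X,Y)$, these maps are exactly
\[
\I_g(X,Y)=\int_\Omega g\,\log\frac{\vartheta(X,Y)}{p(X)q(Y)}\,d\mu,
\qquad g\geq 0,\quad \int_\Omega g\log g\,d\mu<\infty.
\]
Moreover $\inf \I_g=c\log c-\int g\log g\,d\mu$, where $c=\int g\,d\mu$. This infimum is negative unless $g$ is constant. Thus an arbitrary lower bound already forces the logarithmic formula, and the lower bound $0$ forces mutual information.

Axioms \ref{A1}--\ref{A3} follow at once from Fullwood's hypotheses. As a consequence, we show in Theorem~\ref{MINIMAL} that his theorem remains true when continuity is deleted together with either strong additivity or invariance under pullbacks, and that these are the only two minimal subsystems of his axioms. In particular, for non-negative maps the six axioms are not sharp in the sense described in the introduction of \cite{Fullwood}. In Theorem~\ref{ATOMS} we allow $\Omega$ to have atoms. If the diffuse part has mass $\delta>0$, then a non-negative map satisfying axioms \ref{A1} and \ref{A2} differs from a multiple of mutual information by a term which sees only the atoms. This term vanishes if $\delta\geq 2\sqrt{\alpha_1\alpha_2}$, where $\alpha_1,\alpha_2$ are the masses of the two heaviest atoms. For spaces with $\delta>0$ and two atoms, this inequality is also necessary for the characterization to hold.

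The closest work on a fixed sample space is that of Paszkiewicz and Sobieszek \cite{PS}\cite{Sob}, which is related to the mixed theory of information of Acz\'el and Dar\'oczy \cite{ADmixed}. They show that a function of finite partitions of an atomless space which is additive on independent partitions is the sum of an unspecified additive function of the distribution and a weighted term built from a finitely additive set function. Our task is to determine both parts from a lower bound. We do not use their theorems, but we borrow two of their constructions, as indicated before Lemmas~\ref{UNIFORM} and~\ref{SWAP}. Weighted entropies go back to Belis and Guia\c{s}u \cite{BG}, and weighted mutual information is studied in \cite{SSSK}. There the weight is a function of the values of the random variables, whereas here it is a function on $\Omega$.

\section{Weighted Mutual Information}

Fix a probability space $(\Omega,\Sigma,\mu)$. We identify events which differ by a null set, and every set function is taken to be $0$ on the null event. Logarithms are natural, and $0\log 0=0$.

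\begin{definition}
As in \cite{Fullwood}, $\FRV(\Omega)$ denotes the collection of \define{finite random variables}, that is, measurable surjections from $\Omega$ onto finite sets. We write $\mathscr{P}(X,Y)$ for the random variable $\omega\mapsto (X(\omega),Y(\omega))$.
\begin{itemize}
\item
A \define{partition} of a non-null event $A$ is a finite family $P$ of disjoint non-null events, its \define{cells}, with union $A$. When we list the cells of a partition, null members are to be discarded. The number of cells is $|P|$, the coarsest common refinement of $P$ and $Q$ is $P\vee Q$, and the partition of $\Omega$ into the fibers of $X$ is $P_X$.
\item
A partition is \define{uniform} if its cells have equal measure. Two partitions of $A$ are \define{independent} if they are independent under $\mu(\,\cdot\,|A)$.
\end{itemize}
\end{definition}

An event $A$ containing no atom has subevents of every measure in $[0,\mu(A)]$. In particular, given a partition of $A$, there is a second partition independent of it with any prescribed proportions. We use these facts without further comment.

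\begin{definition}
For a finitely additive real set function $m$ and a partition $P$ of $\Omega$, let
\[
H_m(P)=-\sum_{A\in P}m(A)\log\mu(A),\qquad
\I_m(X,Y)=H_m(P_X)+H_m(P_Y)-H_m(P_X\vee P_Y).
\]
A \define{weight} is an integrable function $g:\Omega\to[0,\infty)$. When $m(A)=\int_A g\,d\mu$ we write $H_g$ and $\I_g$, and call $\I_g$ the \define{weighted mutual information}. The weight $g=1$ gives Shannon entropy $H$ and mutual information $\I$. The \define{entropy} of a weight $g$ is
\[
\Ent(g)=\int g\log g\,d\mu-c\log c,\qquad\text{where } c=\int g\,d\mu.
\]
\end{definition}

By Jensen's inequality $\Ent(g)\in[0,\infty]$, and $\Ent(g)=0$ if and only if $g$ is almost everywhere constant. The following is a form of Gibbs' inequality.

\begin{proposition}\label{GIBBS}
For every weight $g$ and all $X,Y\in\FRV(\Omega)$ we have $\I_g(X,Y)\geq-\Ent(g)$.
\end{proposition}

\begin{proof}
Both sides are homogeneous in $g$, so we may assume $\int g\,d\mu=1$. Let $\rho$ take the value $\mu(A\cap B)/(\mu(A)\mu(B))$ on each non-null event $A\cap B$ with $A\in P_X$ and $B\in P_Y$. Then $\I_g(X,Y)=\int g\log\rho\,d\mu$ and $\int\rho^{-1}d\mu\leq 1$. Integrating the inequality $g\log(g\rho)\geq g-\rho^{-1}$ gives $\Ent(g)+\I_g(X,Y)\geq 0$.
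\end{proof}

\section{Markov Triangles}

We recall the definitions from \cite{Fullwood} which enter axiom~\ref{A1}, and then express a map satisfying axioms \ref{A1} and \ref{A2} through its values on the diagonal. In this section and the next, $\Omega$ is arbitrary.

\begin{definition}
Let $X,Y,Z\in\FRV(\Omega)$ have alphabets $\VX,\VY,\VZ$ and conditional distributions $q(y|x)$, $p(z|y)$ and $r(z|x)$, each set to $0$ when the conditioning value has probability $0$. The triple $(X,Y,Z)$ is a \define{Markov triangle} if some function $h:\VZ\times\VX\to\VY$ satisfies
\begin{equation}\label{mediator}
r(z|x)=p\big(z|h(z,x)\big)\,q\big(h(z,x)|x\big)\qquad\text{for all } z,x.
\end{equation}
A map $F:\FRV(\Omega)\times\FRV(\Omega)\to\R$ is \define{weakly functorial} if it satisfies axiom~\ref{A1}, and we call it \define{vacuous} if it satisfies axiom~\ref{A2}.
\end{definition}

The next statement is a version of \cite[Proposition~5.4]{FP} for random variables.

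\begin{proposition}\label{TRIANGLE}
The triple $(X,Y,Z)$ is a Markov triangle if and only if $X$ and $Z$ are conditionally independent given $Y$, and $Y$ is almost surely a function of $(Z,X)$.
\end{proposition}

\begin{proof}
Suppose \eqref{mediator} holds, and let $x$ have positive probability. The numbers $p(z|y)q(y|x)$ sum to $1$ over all $(y,z)$. Those with $y=h(z,x)$ already sum to $1$, so the others vanish. Since $p(z|y)q(y|x)>0$ whenever $(x,y,z)$ has positive probability, $Y=h(Z,X)$ almost surely. It follows that
\[
\mu(Y=y,Z=z\,|\,X=x)=p(z|y)q(y|x),
\]
both sides being $r(z|x)$ if $y=h(z,x)$ and $0$ otherwise. This is conditional independence. Conversely, if this identity holds and $Y=h(Z,X)$ almost surely, then its case $y=h(z,x)$ is \eqref{mediator}. For $x$ of probability $0$, both sides of \eqref{mediator} vanish.
\end{proof}

\begin{proposition}\label{EXAMPLES}
For every finitely additive $m$, the map $\I_m$ is weakly functorial and vacuous.
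\end{proposition}

\begin{proof}
Vacuity is clear. Let $(X,Y,Z)$ be a Markov triangle, and let $A\in P_X$, $B\in P_Y$, $E\in P_Z$ have non-null intersection. By Proposition~\ref{TRIANGLE},
\[
\mu(A\cap E)\mu(B)=\mu(A\cap B\cap E)\mu(B)=\mu(A\cap B)\mu(B\cap E).
\]
Taking logarithms, multiplying by $m(A\cap B\cap E)$ and summing, we get
\[
H_m(P_X\vee P_Z)+H_m(P_Y)=H_m(P_X\vee P_Y)+H_m(P_Y\vee P_Z),
\]
which rearranges to axiom~\ref{A1}.
\end{proof}

\begin{proposition}\label{DIAGONAL}
Let $F$ be weakly functorial and vacuous.
\begin{enumerate}[i.]
\item
There is a function $S$ on partitions of $\Omega$ with $F(X,X)=S(P_X)$ for all $X$.
\item
$F(X,Y)=S(P_X)+S(P_Y)-S(P_X\vee P_Y)$ for all $X$ and $Y$.
\item
If $P$ and $R$ refine $Q$ and are conditionally independent given $Q$, then
\begin{equation}\label{modular}
S(P\vee R)+S(Q)=S(P)+S(R).
\end{equation}
\end{enumerate}
\end{proposition}

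\begin{proof}
Suppose $Y$ is almost surely a function of $X$, and let $C$ be constant. Then $(X,Y,C)$ and $(C,Y,X)$ are Markov triangles by Proposition~\ref{TRIANGLE}, so the two axioms give
\begin{equation}\label{function}
F(X,Y)=F(Y,Y)=F(Y,X).
\end{equation}
\begin{enumerate}[i.]
\item
If $P_X=P_Y$, then \eqref{function} gives $F(X,X)=F(X,Y)=F(Y,Y)$.
\item
As in \cite{Fullwood}, apply weak functoriality to the Markov triangle $(X,\mathscr{P}(X,Y),Y)$. Then use \eqref{function}.
\item
Random variables $X,Y,Z$ with partitions $P,Q,R$ form a Markov triangle, so $F(X,Z)=S(Q)$ by weak functoriality and \eqref{function}. Now apply item ii.\qedhere
\end{enumerate}
\end{proof}

\section{Potentials}

We now write the function $S$ as a sum over cells. For functions of probability vectors, sum representations of this kind appear in \cite{Ng} and \cite{Sob}.

\begin{definition}
For a real set function $\varphi$ and a partition $P$, put $\varphi[P]=\sum_{A\in P}\varphi(A)$. We call $\varphi$ a \define{potential} if
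\begin{equation}\label{potential}
\varphi[P\vee Q]+\varphi(A)=\varphi[P]+\varphi[Q]
\end{equation}
whenever $P$ and $Q$ are independent partitions of a non-null event $A$. For arbitrary partitions $P$ and $Q$ of $\Omega$ we set
\[
F_\varphi(P,Q)=\varphi[P]+\varphi[Q]-\varphi[P\vee Q]-\varphi(\Omega).
\]
\end{definition}

\begin{remark}\label{LINEAR}
Potentials form a vector space. A finitely additive $m$ is a potential with $F_m=0$. The function $A\mapsto m(A)\log\mu(A)$ is also a potential, since cells $B,B'$ of independent partitions of $A$ satisfy $\log\mu(B\cap B')+\log\mu(A)=\log\mu(B)+\log\mu(B')$.
\end{remark}

\begin{proposition}\label{POTENTIAL}
If $F$ is weakly functorial and vacuous, then there is a potential $\varphi$ such that $F(X,Y)=F_\varphi(P_X,P_Y)$ for all $X$ and $Y$.
\end{proposition}

\begin{proof}
Let $S$ be as in Proposition~\ref{DIAGONAL}. For a partition $P$ of an event $A$, put
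\[
\Delta(P)=S(P\cup\{A^c\})-S(\{A,A^c\}).
\]
If $A$ is a cell of a partition $Q$ of $\Omega$, then $Q$ and $P\cup\{A^c\}$ refine $\{A,A^c\}$ and are conditionally independent given it. So by \eqref{modular}, replacing the cell $A$ of $Q$ with the cells of $P$ adds $\Delta(P)$ to $S(Q)$.

Let $R$ be a partition of $\Omega$. For a union $A$ of cells of $R$, let $R|_A$ be the induced partition of $A$, and put $\varphi_R(A)=\mu(A)S(R)-\Delta(R|_A)$. Refining one cell at a time shows that $S(Q)=\varphi_R[Q]$ for every $Q$ coarser than $R$.

Now take the real vector space with a basis $e_A$ indexed by the non-null events, and put $e_Q=\sum_{A\in Q}e_A$ for each partition $Q$ of $\Omega$. A finite relation $\sum_i t_ie_{Q_i}=0$ implies $\sum_i t_iS(Q_i)=0$, as one sees by applying $\varphi_R$ with $R=\bigvee_iQ_i$. Hence $e_Q\mapsto S(Q)$ extends to a linear functional. Let $\varphi(A)$ be its value at $e_A$. Then $\varphi[Q]=S(Q)$ for all $Q$, and in particular $\varphi(\Omega)=0$, so $F_\varphi$ represents $F$. Finally, \eqref{potential} is \eqref{modular} for the refinements $P\cup\{A^c\}$ and $Q\cup\{A^c\}$ of $\{A,A^c\}$.
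\end{proof}

\section{Characterization Theorem}

\begin{theorem}[Characterization on an Atomless Space]\label{MAIN}
Let $\Omega$ be an atomless probability space, and let $F:\FRV(\Omega)\times\FRV(\Omega)\to\R$ have the following properties.
\begin{enumerate}
\item $F$ is weakly functorial.
\item $F$ is vacuous.
\item $F$ is bounded below.
\end{enumerate}
Then $F=\I_g$ for a weight $g$ of finite entropy, which is unique up to null sets, and
\[
\inf_{X,Y}F(X,Y)=-\Ent(g).
\]
In particular, if $F$ is non-negative, then $F=c\,\I$ for a constant $c\geq 0$. Conversely, $\I_g$ has properties 1--3 for every weight $g$ of finite entropy.
\end{theorem}

The proof rests on four lemmas. Throughout them, $\Omega$ is atomless, $\varphi$ is a potential with $F_\varphi\geq-K$ for a constant $K$, and $S(P)=\varphi[P]-\varphi(\Omega)$ for partitions $P$ of $\Omega$. We then have
\begin{equation}\label{subadd}
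S(P\vee Q)\leq S(P)+S(Q)+K\qquad\text{and}\qquad S(P)\geq-K,
\end{equation}
the second inequality being the case $Q=P$ of the first.

The first lemma extracts the weight from the cost of cutting an event into equal parts. Its opening step is the construction of \cite[Proposition~2]{PS}, and the passage to the logarithm is the classical argument of \cite{Shannon}.

\begin{lemma}\label{UNIFORM}
There is a finitely additive set function $\nu\geq 0$ such that $\varphi[U]-\varphi(A)=\nu(A)\log|U|$ for every uniform partition $U$ of a non-null event $A$. Moreover, with $c=\nu(\Omega)$, every partition $P$ of $\Omega$ satisfies
\begin{equation}\label{hartley}
S(P)\leq c\log|P|+K.
\end{equation}
\end{lemma}

\begin{proof}
Fix $A$, and write $\Delta(P)=\varphi[P]-\varphi(A)$ for partitions $P$ of $A$. By \eqref{potential}, $\Delta$ is additive on independent partitions. We regard a partition with at most $n$ cells as a $\Z/n\Z$-valued random variable on $A$, by giving its cells distinct labels.

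Let $U$ and $U'$ be uniform partitions of $A$ with $n$ cells. If they are independent, then $W=U+U'$ is independent of each of them and $U\vee W=U'\vee W$, so $\Delta(U)=\Delta(U')$. The same follows in general by comparison with a third uniform partition independent of $U\vee U'$. Call the common value $L_A(n)$. Then $L_A(1)=0$ and $L_A(nn')=L_A(n)+L_A(n')$.

Next let $P$ be a partition of $A$ with at most $n$ cells, and let $U$ be uniform with $n$ cells and independent of $P$. Then $U'=U+P$ is uniform with $n$ cells, and $U\vee U'=U\vee P$. Hence
\[
-K\leq F_\varphi\big(U\cup\{A^c\},U'\cup\{A^c\}\big)=2L_A(n)-\big(L_A(n)+\Delta(P)\big)+S(\{A,A^c\}),
\]
that is,
\begin{equation}\label{localhartley}
\Delta(P)\leq L_A(n)+K+S(\{A,A^c\}).
\end{equation}
For $n'\leq n$, apply \eqref{localhartley} with $n^t$ in place of $n$ to a uniform $P$ with $(n')^t$ cells. Dividing by $t$ and letting $t\to\infty$ gives $L_A(n')\leq L_A(n)$. Thus $2^j\leq n^t<2^{j+1}$ implies $jL_A(2)\leq tL_A(n)\leq(j+1)L_A(2)$. Letting $t\to\infty$ again, we get $L_A(n)=\nu(A)\log n$ with $\nu(A)=L_A(2)/\log 2\geq 0$. The case $A=\Omega$ of \eqref{localhartley} is now \eqref{hartley}.

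Finally, let $A$ and $B$ be disjoint and non-null. Applying \eqref{potential} to $\{A,B\}$ and an independent uniform partition of $A\cup B$ with two cells gives $L_{A\cup B}(2)=L_A(2)+L_B(2)$. So $\nu$ is finitely additive.
\end{proof}

We now subtract the part of $\varphi$ which $\nu$ accounts for. Put
\[
\psi(A)=\varphi(A)+\nu(A)\log\mu(A),\qquad G(P)=\psi[P]-\psi(\Omega)=S(P)-H_\nu(P).
\]
Then $\psi$ is a potential by Remark~\ref{LINEAR}, and $\psi[U]=\psi(A)$ for every uniform partition $U$ of $A$ by Lemma~\ref{UNIFORM}. Cutting a cell into equal parts therefore does not change $G$, and $G(P)=0$ if all cells of $P$ have rational measure. For the same reason, disjoint non-null events $A$ and $B$ satisfy
\begin{equation}\label{merge}
\psi(A\cup B)=\psi(A)+\psi(B)\qquad\text{if $\mu(A)/\mu(B)$ is rational.}
\end{equation}
Without continuity we cannot reach the remaining partitions by approximation. Instead we show that $G$ is bounded, and then use boundedness twice.

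\begin{lemma}\label{BOUNDED}
The set function $\nu$ and the remainder $G$ have the following properties.
\begin{enumerate}[i.]
\item
There is a weight $g$ with $\nu(A)=\int_Ag\,d\mu$ for all $A$.
\item
For every partition $P$ of $\Omega$ and every strictly positive probability vector $(t_A)_{A\in P}$,
\begin{equation}\label{variational}
G(P)+\sum_{A\in P}\nu(A)\log\frac{t_A}{\mu(A)}\leq K.
\end{equation}
\item
$G$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=c\log 2+K$, so that $S(\{B,B^c\})\leq M$ for all $B$ by \eqref{hartley}.
\begin{enumerate}[i.]
\item
If $\mu(B)=1/n$ with $n\geq2$, then
\[
\nu(B)\log n\leq H_\nu(\{B,B^c\})=S(\{B,B^c\})\leq M.
\]
Since $\nu$ is monotone, $\nu(B)\leq M/\log n$ whenever $\mu(B)\leq 1/n$. Thus $\nu$ is countably additive and absolutely continuous, and the Radon--Nikodym theorem provides $g$.
\item
Cut each $A\in P$ into $n_A$ equal parts, and apply \eqref{hartley} to the result. This gives
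\[
G(P)+\sum_{A\in P}\nu(A)\log\frac{n_A}{\mu(A)}\leq c\log\Big(\sum_{A\in P}n_A\Big)+K,
\]
which is \eqref{variational} for rational vectors $(t_A)$. The left side of \eqref{variational} is continuous in $(t_A)$, so the general case follows.
\item
Taking $t_A=\mu(A)$ gives $G\leq K$. For the lower bound fix $P$, and choose an event $B$ of small measure such that, for every $A\in P$, the event $A\cap B$ is non-null and $\mu(A\setminus B)$ is a positive rational number. Put
\[
Q=\{B,B^c\},\quad P_1=\{B\}\cup\{A\setminus B: A\in P\},\quad P_2=\{B^c\}\cup\{A\cap B:A\in P\}.
\]
Comparing cells shows that $S(P\vee Q)+S(Q)=S(P_1)+S(P_2)$. The cells of $P_1$ have rational measure, so $S(P_1)=H_\nu(P_1)$. By \eqref{subadd},
\begin{align*}
S(P)&\geq S(P\vee Q)-S(Q)-K=S(P_1)+S(P_2)-2S(Q)-K\\
&\geq-\sum_{A\in P}\nu(A\setminus B)\log\mu(A)-2M-2K.
\end{align*}
Letting $\mu(B)\to0$ and using item i, we obtain $G(P)\geq-2M-2K$.\qedhere
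\end{enumerate}
\end{proof}

The next lemma removes the dependence of $G$ on the position of the cells. The idea of exchanging events of equal measure, and of showing that the effect is logarithmic in the ratio of the measures of the two cells, comes from \cite[Propositions~3 and~4]{PS}.

\begin{lemma}\label{SWAP}
Let $A$ and $B$ be distinct cells of a partition $P$ of $\Omega$, each of measure at most $1/4$. Let $P'$ be obtained from $P$ by exchanging events $V\subset A$ and $W\subset B$ of equal measure. Then $G(P')=G(P)$.
\end{lemma}

\begin{proof}
We may assume that $v=\mu(V)$ is positive. Call a possibly null event $E$ \emph{admissible} if it is disjoint from $V\cup W$ and its \emph{size} $v+\mu(E)$ is at most $1/3$. For admissible $E$ put
\[
d(E)=\psi(E\cup V)-\psi(E\cup W).
\]
Since $G(P)-G(P')=d(A\setminus V)-d(B\setminus W)$, it suffices to show that $d$ is constant.

Suppose the sizes of $E$ and $E'$ have a rational ratio. If $E$ and $E'$ are disjoint, then \eqref{merge} gives
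\[
\psi(E\cup V)+\psi(E'\cup W)=\psi(E\cup E'\cup V\cup W)=\psi(E\cup W)+\psi(E'\cup V),
\]
so $d(E)=d(E')$. In general $E\cup E'\cup V\cup W$ has measure at most $2/3$, so its complement contains an event $E''$ of measure $\mu(E)$, and $d(E)=d(E'')=d(E')$. Every positive real number has a rational multiple in $[v,1/3]$. Hence there is a function $\lambda:(0,\infty)\to\R$, invariant under multiplication by positive rationals, such that $d(E)=\lambda(v+\mu(E))$.

Any two sizes $x,x'\in[v,1/3]$ are attained by disjoint admissible events $E,E'$. If $R$ is the complement of $E\cup E'\cup V\cup W$, then
\[
\lambda(x)-\lambda(x')=G(\{E\cup V,E'\cup W,R\})-G(\{E\cup W,E'\cup V,R\}).
\]
So $\lambda$ is bounded, by Lemma~\ref{BOUNDED}.

Now let $s,t\in[9/10,1)$, so that $st/3>1/4\geq v$. Choose an event $T\supset V$ of measure $1/3$ disjoint from $W$, and events $T_1,T_2\subset T$ with
\[
\mu(T_1)=s/3,\qquad\mu(T_2)=t/3,\qquad\mu(T_1\cap T_2)=st/3,\qquad V\subset T_1\cap T_2.
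\]
The partitions $\{T_1,T\setminus T_1\}$ and $\{T_2,T\setminus T_2\}$ of $T$ are independent. They remain so if $V$ is replaced by $W$ in each of $T$, $T_1$ and $T_2$. Subtract the two resulting instances of \eqref{potential} for $\psi$. The events disjoint from $V\cup W$ cancel, leaving
\[
\lambda(st/3)+\lambda(1/3)=\lambda(s/3)+\lambda(t/3).
\]
By rational invariance, $\lambda(st)+\lambda(1)=\lambda(s)+\lambda(t)$ for all $s,t>0$. Thus $\lambda-\lambda(1)$ is a bounded homomorphism from the multiplicative group $(0,\infty)$ to $\R$, and so it is zero.
\end{proof}

The last lemma identifies $S$ and bounds the entropy of the weight.

\begin{lemma}\label{IDENTIFY}
We have $S=H_g$ and $\Ent(g)\leq K$.
\end{lemma}

\begin{proof}
Let $P=\{A_1,\dots,A_n\}$ and $P'=\{A_1',\dots,A_n'\}$ be partitions of $\Omega$ with $\mu(A_i)=\mu(A_i')$ for all $i$. We claim that $G(P)=G(P')$. After cutting every cell into four equal parts, we may assume that all cells have measure at most $1/4$. Suppose $A_i=A_i'$ for $i<k$. The events $W_j=A_k'\cap A_j$ with $j>k$ have total measure $\mu(A_k'\setminus A_k)=\mu(A_k\setminus A_k')$. So we can cut $A_k\setminus A_k'$ into events $V_j$ with $\mu(V_j)=\mu(W_j)$. Exchanging $V_j$ with $W_j$ for each $j>k$ turns $A_k$ into $A_k'$, leaves the earlier cells alone, and preserves $G$ by Lemma~\ref{SWAP}. The claim follows by induction on $k$.

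Given $P$, take mutually independent partitions $P_1,\dots,P_k$ of $\Omega$ whose cells have the same measures as those of $P$. Since $\psi$ is a potential, the claim gives $G(P_1\vee\dots\vee P_k)=kG(P)$. As $G$ is bounded, $G(P)=0$. Thus $S=H_g$.

Inequality \eqref{variational} now says that
\[
\int g\log f\,d\mu\leq K+c\log\int f\,d\mu
\]
for every strictly positive simple function $f$. Fix $\varepsilon>0$, and let $f$ increase to $g+\varepsilon$ through simple functions which are at least $\varepsilon$. By monotone convergence,
\[
\int g\log g\,d\mu\leq\int g\log(g+\varepsilon)\,d\mu\leq K+c\log(c+\varepsilon).
\]
Letting $\varepsilon\to0$ gives $\Ent(g)\leq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
Represent $F$ by a potential as in Proposition~\ref{POTENTIAL}, and take $K=-\inf F$. By Lemma~\ref{IDENTIFY}, $F=\I_g$ with $\Ent(g)\leq-\inf F$. Proposition~\ref{GIBBS} gives the reverse inequality. If $F$ is non-negative then $\Ent(g)=0$, so $g$ is a constant $c\geq0$ and $F=c\,\I$.

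For uniqueness, note that $F$ determines $H_g(P_X)=F(X,X)$, and that a uniform partition $\{A_1,A_2\}$ of $A$ satisfies
\[
H_g(\{A_1,A_2,A^c\})-H_g(\{A,A^c\})=\log 2\int_Ag\,d\mu.
\]
The converse statement follows from Propositions~\ref{GIBBS} and~\ref{EXAMPLES}.
\end{proof}

\section{Atoms}

We now allow $\Omega$ to have atoms. Let $N$ be the union of its atoms, of which there are at most countably many, and let $\alpha_1\geq\alpha_2\geq\cdots$ be their masses, the list being completed by zeros. We call $D=N^c$ the \define{diffuse part}, and put $\delta=\mu(D)$.

\begin{theorem}[Characterization in the Presence of Atoms]\label{ATOMS}
Let $\mathcal{F}$ be the collection of non-negative, weakly functorial, vacuous maps on $\FRV(\Omega)\times\FRV(\Omega)$.
\begin{enumerate}[i.]
\item
If $\delta>0$, then for each $F\in\mathcal{F}$ there is $c\geq0$ such that $F(X,Y)-c\,\I(X,Y)$ depends only on the restrictions of $X$ and $Y$ to $N$.
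\item
If $\delta>0$ and $\delta\geq2\sqrt{\alpha_1\alpha_2}$, then $\mathcal{F}=\{c\,\I:c\geq0\}$.
\item
If $0<1-\alpha_1-\alpha_2<2\sqrt{\alpha_1\alpha_2}$, then $\mathcal{F}$ contains a map which is not a multiple of $\I$.
\end{enumerate}
\end{theorem}

When there are exactly two atoms we have $\delta=1-\alpha_1-\alpha_2$. So item iii shows that the constant $2$ in item ii cannot be lowered.

We need two lemmas. In both we assume that $0<\delta<1$ and that $\varphi$ is a potential with $F_\varphi\geq0$. The first describes how $\varphi$ changes when diffuse mass is attached to a set of atoms.

\begin{lemma}\label{FORM}
After a finitely additive set function is subtracted from $\varphi$, there are a weight $g$ vanishing on $N$ and set functions $\tau,\kappa$ on $N$ such that, for all non-null $A$,
\begin{equation}\label{form}
\varphi(A)=\tau(A\cap N)-m(A)\log\mu(A),\qquad\text{where}\quad m(A)=\int_Ag\,d\mu+\kappa(A\cap N).
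\end{equation}
\end{lemma}

\begin{proof}
The restriction of $\varphi$ to the atomless space $(D,\mu/\delta)$ is a potential. For partitions $P,Q$ of $D$, the number $\varphi[P]+\varphi[Q]-\varphi[P\vee Q]-\varphi(D)$ differs by a constant from $F_\varphi(P\cup\{N\},Q\cup\{N\})$, so it is bounded below. Lemma~\ref{IDENTIFY} then gives a weight $g$ vanishing on $N$ such that the potential
\[
\psi(A)=\varphi(A)+\Big(\int_Ag\,d\mu\Big)\log\mu(A)
\]
satisfies $\psi[P]=\psi(D)$ for all partitions $P$ of $D$. Hence $\psi$ is finitely additive on $D$. Subtracting $A\mapsto\psi(A\cap D)$ from both $\varphi$ and $\psi$, we may assume that $\psi$ vanishes on all subevents of $D$.

Fix a non-null $J\subset N$ and let $a=\mu(J)$. For $E\subset D$ put
\[
u(E)=\psi(J\cup E)-\psi(J),\qquad\ell(E)=\log\big(1+\mu(E)/a\big).
\]
Suppose $E_1,E_2\subset E$ are disjoint and non-null, with $\ell(E)=\ell(E_1)+\ell(E_2)$. Then the partitions $\{J\cup E_1,E\setminus E_1\}$ and $\{J\cup E_2,E\setminus E_2\}$ of $J\cup E$ are independent, so \eqref{potential} gives
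\begin{equation}\label{cauchy}
u(E)=u(E_1)+u(E_2).
\end{equation}

We claim that $u(E)$ depends only on $\mu(E)$. This is trivial for the measures $0$ and $\delta$. Given $e_1\in(0,\delta)$, choose $e_2>0$ so small that $e_1+e_2+\eta\leq\delta$, where $\eta=e_1e_2/a$. Let $E_1,E_1'\subset D$ have measure $e_1$, with $\mu(E_1'\setminus E_1)\leq\eta$. There is an event $E_2\subset D$ of measure $e_2$ disjoint from both, and an event $E\subset D$ of measure $e_1+e_2+\eta$ containing all three. Applying \eqref{cauchy} twice gives $u(E_1)=u(E_1')$. Any two subevents of $D$ of measure $e_1$ are joined by finitely many such steps: cut their two differences into equally many small pieces of equal measure, and exchange one piece at a time. This proves the claim.

Thus $u(E)=f(\ell(E))$ for a function $f$ on $[0,\ell(D)]$, and by \eqref{cauchy} we have $f(s+t)=f(s)+f(t)$ whenever $s,t,s+t$ lie in this interval. The inequality $F_\varphi(P,P)\geq0$ for $P=\{J\cup E,D\setminus E,N\setminus J\}$ reads
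\[
\varphi(J\cup E)\geq\varphi(\Omega)-\varphi(N\setminus J)-\varphi(D\setminus E).
\]
For $\mu(E)\leq\delta/2$, both $\varphi(D\setminus E)$ and $\psi(J\cup E)-\varphi(J\cup E)$ are bounded. So $f$ is bounded below on a nondegenerate subinterval. By the classical theorem on Cauchy's equation (see \cite[Chapter~0]{AD}), an additive function with this property is linear, say $f(s)=-\kappa(J)s$. Setting $\tau(J)=\psi(J)+\kappa(J)\log a$ gives \eqref{form}.
\end{proof}

The second lemma uses the fact that $F_\varphi$ attains its minimum at independent pairs.

\begin{lemma}\label{FLAT}
In \eqref{form} we have $m=c\mu$ for a constant $c\geq0$.
\end{lemma}

\begin{proof}
Let $P=\{A_1,\dots,A_n\}$ be a partition of $\Omega$ with every $A_i\cap D$ non-null. Choose $B_i\subset A_i\cap D$ with $0<\mu(B_i)<\mu(A_i\cap D)$, and put
\[
y_i=\mu(B_i)/\mu(A_i),\qquad B=\textstyle\bigcup_iB_i,\qquad y=\mu(B),\qquad Q=\{B,B^c\}.
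\]
The terms involving $\tau$ cancel in $F_\varphi(P,Q)$. If all $y_i$ equal $y$, then $P$ and $Q$ are independent, and \eqref{form} gives
\[
0=F_\varphi(P,Q)=\Big(\sum_i\kappa(A_i\cap N)-\kappa(N)\Big)\log(1-y).
\]
Every partition of $N$ is induced by such a $P$, so $\kappa$ is finitely additive, and hence so is $m$. For arbitrary $y_i$ we therefore have
\begin{equation}\label{perturb}
0\leq F_\varphi(P,Q)=\sum_i\Big(m(B_i)\log\frac{y_i}{y}+m(A_i\setminus B_i)\log\frac{1-y_i}{1-y}\Big).
\end{equation}

Take $n=2$ and start from $y_1=y_2=y$. For small $\varepsilon$ of either sign, change $\mu(B_1)$ by $\varepsilon$ and $\mu(B_2)$ by $-\varepsilon$, by adding or removing subevents of $A_i\cap D$ of measure $|\varepsilon|$. Then $y$ is unchanged, the coefficients in \eqref{perturb} change by $o(1)$, and the logarithms are $O(\varepsilon)$. In terms of the original events, the sum in \eqref{perturb} becomes
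\[
\frac{\varepsilon}{1-y}(\theta_1-\theta_2)+o(\varepsilon),\qquad\text{where}\quad\theta_i=\frac{m(B_i)}{\mu(B_i)}-\frac{m(A_i)}{\mu(A_i)}.
\]
This is non-negative for both signs of $\varepsilon$, so $\theta_1=\theta_2$.

Keeping $B_2$ fixed and varying $B_1$, we see that small subevents of $A_1\cap D$ of equal measure carry equal integrals of $g$. So $g$ is almost everywhere constant on $A_1\cap D$. Since $A_1\cap D$ may be any subevent of $D$ with measure in $(0,\delta)$, the weight $g$ equals a constant $c\geq0$ on $D$. The equation $\theta_1=\theta_2$ now says that $m(A_1)/\mu(A_1)=m(A_2)/\mu(A_2)$, and by additivity both ratios equal $m(\Omega)$. Taking $A_1\subset D$ gives $m(\Omega)=c$. Taking $A_1=J\cup E$ with $J\subset N$, $E\subset D$ and $\mu(E)=\delta/2$ then gives $\kappa(J)=c\mu(J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ATOMS}]
In items i and ii we may assume $\delta<1$, by Theorem~\ref{MAIN}.

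\underline{Item i}: By Proposition~\ref{POTENTIAL} and Lemmas~\ref{FORM} and~\ref{FLAT}, $F$ is represented by a potential
\[
\varphi(A)=\tau(A\cap N)-c\mu(A)\log\mu(A).
\]
The second term contributes $c\,\I$, and the first depends only on $A\cap N$.

\underline{Item ii}: By Remark~\ref{LINEAR}, $A\mapsto\tau(A\cap N)$ is a potential, and it suffices to show that $\tau$ is finitely additive. This is trivial if there is only one atom, so let $\alpha_2>0$. Given two disjoint subevents of $N$, cut each into finitely many \emph{blocks}, where a block is either one atom or a non-null event of measure at most $\alpha_2$. The measures $a,b$ of two distinct blocks satisfy $2\sqrt{ab}\leq2\sqrt{\alpha_1\alpha_2}\leq\delta$. We show by induction on $n$ that if $T$ is a union of $n$ of these blocks, then $\tau(T)$ is the sum of the values of $\tau$ on them. The case $n=1$ is trivial.

Let $T_1,T_2$ be the two lightest blocks of $T$, with measures $a,b$, and let $T_0=T\setminus(T_1\cup T_2)$. If $n=2$, choose disjoint $E_1,E_2\subset D$, each of measure $\sqrt{ab}$. If $n\geq3$, choose $E\subset D$ of measure $ab/\mu(T_0)$, which is at most $\min(a,b)\leq\delta$. Consider, respectively, the arrays
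\[
\begin{pmatrix}T_1&E_1\\E_2&T_2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}T_0&T_1\\T_2&E\end{pmatrix}.
\]
In each case the matrix of measures has determinant $0$, so the rows and the columns form independent partitions of the union of the four entries. Equation \eqref{potential} gives, respectively,
\[
\tau(T)=\tau(T_1)+\tau(T_2)\qquad\text{and}\qquad\tau(T)=\tau(T_0\cup T_1)+\tau(T_0\cup T_2)-\tau(T_0),
\]
which completes the induction.

\underline{Item iii}: The hypothesis implies $\alpha_2>0$ and $\sqrt{\alpha_1}+\sqrt{\alpha_2}>1$. Fix distinct atoms of masses $\alpha_1$ and $\alpha_2$. Let $\sigma(X)$ be $1$ if they lie in different cells of $P_X$, and $0$ otherwise. The map $F(X,Y)=\sigma(X)\sigma(Y)$ is non-negative, vacuous and not identically zero. It is not a multiple of $\I$, because the indicator $X$ of the union of the two atoms has $F(X,X)=0<H(X)$.

It remains to check that every Markov triangle $(X,Y,Z)$ satisfies
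\[
\sigma(X)\sigma(Z)=\sigma(Y)\big(\sigma(X)+\sigma(Z)-1\big).
\]
We use Proposition~\ref{TRIANGLE}. If $\sigma(Y)=1$, then $\sigma(X)=1$ or $\sigma(Z)=1$, since $Y$ is a function of $(Z,X)$, and the identity holds. If $\sigma(Y)=0$, then both atoms lie in one cell $B$ of $P_Y$, and we must exclude $\sigma(X)=\sigma(Z)=1$. In that case let $s$ and $t$ be the conditional probabilities given $B$ of the values of $X$ and $Z$ on the first atom. Conditional independence gives $\alpha_1\leq st$ and $\alpha_2\leq(1-s)(1-t)$. By the Cauchy--Schwarz inequality $\sqrt{\alpha_1}+\sqrt{\alpha_2}\leq1$, a contradiction.
\end{proof}

\section{Minimal Systems of Axioms}

We return to the setting of \cite{Fullwood}, in which $F$ is defined on $\FRV(\Omega)\times\FRV(\Omega)$ for every probability space $\Omega$.

\begin{definition}
\define{Fullwood's axioms} are weak functoriality together with the following five conditions.
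\begin{itemize}
\item
\define{Continuity}: $F(X_n,Y_n)\to F(X,Y)$ whenever the pairs are defined on one space, $\mathscr{P}(X_n,Y_n)$ eventually has the alphabet of $\mathscr{P}(X,Y)$, and the joint distributions converge pointwise to that of $(X,Y)$.
\item
\define{Strong additivity}: Let $X$ be a random variable on any space, with distribution $p$ on $\VX$, and let $(Y^x,Z^x)_{x\in\VX}$ be pairs on a space $(\Omega,\mu)$. Define $Y(x,\omega)=(x,Y^x(\omega))$ and $Z(x,\omega)=(x,Z^x(\omega))$ on $(\VX\times\Omega,p\times\mu)$. Then
\[
F(Y,Z)=F(X,X)+\sum_{x\in\VX}p(x)F(Y^x,Z^x).
\]
\item
\define{Symmetry}: $F(X,Y)=F(Y,X)$.
\item
\define{Invariance under pullbacks}: $F(X\circ\pi,Y\circ\pi)=F(X,Y)$ for measure-preserving $\pi$.
\item
\define{Vacuity}: $F(X,C)=0$ for constant $C$.
\end{itemize}
\end{definition}

\begin{theorem}[Minimal Systems]\label{MINIMAL}
A subset of Fullwood's axioms forces every non-negative $F$ satisfying it to be a multiple of mutual information if and only if it contains weak functoriality, symmetry, vacuity, and at least one of strong additivity and invariance under pullbacks.
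\end{theorem}

\begin{proof}
Suppose $F$ is non-negative and satisfies weak functoriality, symmetry and vacuity. By Theorem~\ref{MAIN}, on each atomless space $\Omega$ we have $F=c_\Omega\I$ for a constant $c_\Omega\geq0$. Let $c$ be the constant for $[0,1]$ with Lebesgue measure.

Assume first that $F$ is invariant under pullbacks. For any $\Omega$, the product $\Omega\times[0,1]$ is atomless. Pulling back along the second projection shows that its constant is $c$. Pulling back along the first then shows that $F=c\,\I$ on $\Omega$.

Assume instead that $F$ is strongly additive. Let $X$ be a random variable on any space, and let $c'$ be the constant of the atomless space $\VX\times[0,1]$. Taking $Y^x=Z^x=U$ for all $x$, where $U\in\FRV([0,1])$, we get
\[
c'\big(H(X)+H(U)\big)=F(X,X)+cH(U).
\]
As $U$ is arbitrary, $c'=c$ and $F(X,X)=cH(X)$. Proposition~\ref{DIAGONAL} now gives $F=c\,\I$ on every space.

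For the converse we need four non-negative maps which are not multiples of $\I$. As noted in \cite{Fullwood}, the conditional entropy $H(Y|X)$ satisfies all the axioms but symmetry, and the joint entropy $H(X,Y)$ satisfies all but vacuity. The map equal to $\I$ on atomless spaces and to $2\I$ on all other spaces satisfies all but strong additivity and invariance under pullbacks. Finally, let
\[
J(X,Y)=\sum_{\vartheta(x,y)>0}\vartheta(x,y)\left(1-\frac{\vartheta(x,y)}{p(x)}\right)\left(1-\frac{\vartheta(x,y)}{q(y)}\right),
\]
where $\vartheta$ is the joint distribution and $p,q$ are its marginals. Symmetry, vacuity and invariance under pullbacks are clear, and $J$ is continuous because each summand lies between $0$ and $\vartheta(x,y)$. It is strongly additive because $J(X,X)=0$ and the construction in that axiom leaves both ratios unchanged. Since $J=1/4$ on a pair of independent fair bits, $J$ is not a multiple of $\I$.
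\end{proof}

\addcontentsline{toc}{section}{\numberline{}Bibliography}
\end{document}
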